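\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dvg}{\operatorname{div}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\loss}{\mathcal L}
\newcommand{\D}{\mathrm D}
\newcommand{\dv}{\mathrm d}

\title{Polynomial-Time Convergence with a Closed-Form Ridge Last Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The last layer of a regression network can be solved for exactly while gradient descent trains the backbone. Galashov et al.\ gave a convergence theorem for this method in the neural tangent kernel (NTK) limit. It has no rate, and it assumes no ridge penalty, distinct inputs, and at least as many features as the rank of the targets. We prove that with a ridge penalty the method converges in polynomial time, from the usual random initialization and without injected noise, once the number of features exceeds that rank by two logarithmic factors. This holds in the NTK limit at any depth, and for gradient descent on a one-hidden-layer backbone of polynomial width. The proof shows that training expands volume in feature space for as long as the loss stays large, which cannot last long from a random start. We also remove all three assumptions from the almost sure convergence theorem, and determine the exact asymptotics of the ridge loss. These show that our rate $t^{-1/2}$ is optimal.
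\end{abstract}

\section{Introduction}

Galashov, Da Costa, Xu, Hennig and Gretton \cite{galashov} train a model $W\phi_\theta(x)$ by setting $W$ to its ridge regression solution and taking gradient steps on $\theta$ alone. The resulting loss is non-convex even as a function of the features, so the usual NTK argument does not apply. Their main theorem \cite[Theorem 5.2]{galashov} states that, at infinite width and in continuous time, training nevertheless reaches a global minimizer almost surely. It assumes that the ridge coefficient $\beta$ is zero, that the feature dimension $d$ is at least the rank $r$ of the targets, and that the inputs are distinct.

This does not bound the cost of training. The loss has saddle points at up to $2^r-1$ different levels, and gradient descent can need exponential time to pass a sequence of saddles \cite{du-exp}. The theorem also leaves out $\beta>0$, which is the setting in which the method is defined. In that setting there is no minimizer and the features diverge. We show that this divergence is what makes a polynomial bound possible. We make four contributions:
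\begin{enumerate}
\item We compute how training changes volume in feature space. For $\beta>0$, the log-volume contracts by only $O(\sqrt t)$ up to time $t$, while a nonzero residual expands it at a steady rate if some feature direction stays small. We construct a Lyapunov function that provides such a direction (Section~\ref{sec:volume}).
\item In the NTK regime with $\beta>0$ and $n$ inputs, we bound the loss by $\operatorname{poly}(n)/\sqrt t$ at all times, with high probability, as soon as $d$ is of order $r\log^2 n$ and the data are polynomially conditioned (Section~\ref{sec:time}).
\item We prove the same bound for gradient descent on a backbone with one hidden layer, with polynomial width and polynomially many iterations (Section~\ref{sec:width}).
\item We prove almost sure convergence to the optimal loss for every $\beta\ge0$, every $d\ge1$ and every data set. Convergence is exponential for $\beta=0$, and for $\beta>0$ we give the exact leading term (Section~\ref{sec:all}).
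\end{enumerate}

\subsection{Related Work}

\textbf{Closed-form last layers.} Eliminating linear parameters from a least squares problem is the variable projection method \cite{golub}. It appears in learning theory as the two-timescale regime \cite{marion,barboni}. The closest result to ours is \cite[Theorem 5.2]{galashov}. Since then, Dus \cite{dus} has described the critical points of the reduced loss on the Grassmannian. Yang, Saxe and Latham \cite{yang} have solved the differential equation studied here under a symmetry that simultaneously diagonalizes the input, target and initial feature kernels. Their scalar solutions already show the $\sqrt t$ growth of the feature kernel, but a random initialization does not have this symmetry. We know of no earlier polynomial bound for this dynamics with general targets and $d\ll n$.

\textbf{Linear networks.} In the NTK regime the model is a two-layer linear network with hidden width $d$ and non-white inputs of dimension $n$. Its critical points \cite{baldi}, its conservation laws \cite{arora} and almost sure convergence of joint training \cite{bah} are well studied. The explicit rates of \cite{du-hu,zhang} for isotropic Gaussian initialization need a width at least of the order of the input rank, which here is $n$. Zhang and Peyr\'e \cite{zhang} also allow narrow networks if one factor starts at zero. That option is unavailable with a closed-form last layer, for which zero features form a critical point.

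\textbf{Saddle points.} Stable manifold arguments give almost sure avoidance of strict saddles \cite{lee}, also for non-autonomous iterations \cite{musat}, but give no time bound. General polynomial bounds use added noise \cite{jin}. The idea of deducing almost everywhere convergence from volume expansion is due to Rantzer \cite{rantzer}. We use it in a quantitative, time-integrated form.

\textbf{Lyapunov equations.} Solutions of Lyapunov equations with a low-rank right-hand side have rapidly decaying eigenvalues \cite{penzl,beckermann}. Our logarithmic factors come from this fact, and we reproduce its proof in the form we need.

\section{Background}\label{sec:background}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|_\op$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm.

\paragraph{The reduced loss.} For a backbone $\phi\colon\mathcal X\to\R^d$ and $\beta\ge0$, let
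\[
\loss^\star(\phi)=\min_{W\in\R^{o\times d}}\ \sum_{(x,y)}\|y-W\phi(x)\|^2+\beta\|W\|^2,
\]
where the sum runs over the observations. Let $x_1,\dots,x_n$ be the distinct inputs, with $x_i$ occurring $n_i$ times and having mean target $\bar y_i$. Let $\Phi\in\R^{d\times n}$ and $Y\in\R^{o\times n}$ have columns $\sqrt{n_i}\,\phi(x_i)$ and $\sqrt{n_i}\,\bar y_i$. Up to an additive constant, $\loss^\star(\phi)$ equals
\[
F(\Phi)=\min_W\ \|Y-W\Phi\|^2+\beta\|W\|^2 .
\]
From now on $W$ denotes the minimizer $Y\Phi^\top\Gamma$, where $\Gamma=(\Phi\Phi^\top+\beta I)^{-1}$, with a pseudo-inverse if $\beta=0$. Put $P=\Phi^\top\Gamma\Phi$, $\hat Y=W\Phi=YP$ and $R=Y-\hat Y$. Then $0\preceq P\preceq I$, and the normal equation and the envelope theorem give
\begin{equation}\label{eq:basic}
R\Phi^\top=\beta W,\qquad F=\|R\|^2+\beta\|W\|^2=\langle R,Y\rangle\le\|Y\|^2,\qquad \nabla F=-2W^\top R .
\end{equation}
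For $\beta=0$ the gradient is taken at matrices of full rank.

We exclude the trivial case $Y=0$, and write $s_1\ge\dots\ge s_r>0$ for the nonzero singular values of $Y$. By the Eckart--Young theorem, and by scaling up $\Phi$ if $\beta>0$,
\[
F_\star:=\inf F=\sum_{j>d}s_j^2,\qquad\text{so that}\qquad \loss^\star(\phi)-\inf\loss^\star=F(\Phi)-F_\star .
\]

\paragraph{The NTK regime.} We use the infinite width model of \cite{jacot,galashov}. Let $k$ be the NTK and $k_0$ the neural Gaussian process kernel (NGPK). Let $K_{ij}=\sqrt{n_in_j}\,k(x_i,x_j)$, define $K_0$ from $k_0$ in the same way, and let $k_x=(\sqrt{n_i}\,k(x_i,x))_i$. The rows of $\Phi_0$ are independent $\mathcal N(0,K_0)$ vectors, and
\begin{equation}\label{eq:flow}
\dot\Phi_t=b(\Phi_t),\qquad b(\Phi):=-\nabla F(\Phi)K=2W^\top RK,\qquad \phi_t(x)=\phi_0(x)+(\Phi_t-\Phi_0)K^{-1}k_x .
\end{equation}
As in \cite{galashov}, the NGPK is assumed positive definite, which gives $K_0\succ0$ and $K\succ0$. We write $\lambda$ and $\Lambda$ for the smallest and largest eigenvalues of $K$, and $\kappa=\Lambda/\lambda$.

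\section{Volume Growth with a Closed-Form Last Layer}\label{sec:volume}

We start with the analogue of the balancedness law for linear networks \cite{arora}.

\begin{proposition}\label{prop:gram}
We have $b(\Phi)K^{-1}\Phi^\top=2\beta W^\top W$. Hence $G:=\Phi K^{-1}\Phi^\top$ satisfies $\dot G=4\beta W^\top W$ along \eqref{eq:flow}.
\end{proposition}
\begin{proof}
By \eqref{eq:basic}, $b(\Phi)K^{-1}\Phi^\top=2W^\top R\Phi^\top=2\beta W^\top W$.
\end{proof}

If $\beta=0$ and $d\le n$, then $G$ is conserved, so the flow is defined for all $t\in\R$ on the set of matrices of rank $d$. If $\beta>0$, then $b$ is smooth and bounded by \eqref{eq:basic}, so the flow is defined for all $t\in\R$ on $\R^{d\times n}$. In both cases $\Phi_0\mapsto\Phi_t$ is a diffeomorphism. By Liouville's formula its Jacobian determinant is $e^{D_t}$, where
\begin{equation}\label{eq:D}
D_t:=\int_0^t\dvg b(\Phi_s)\,\dv s .
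\end{equation}

\begin{proposition}\label{prop:div}
For $\beta>0$,
\begin{equation}\label{eq:div}
\dvg b=2\tr(\Gamma)\tr(RKR^\top)-4\langle\Gamma\Phi,W^\top RK\rangle-2\|W\|^2\tr((I-P)K).
\end{equation}
\end{proposition}
\begin{proof}
Differentiate $W(\Phi\Phi^\top+\beta I)=Y\Phi^\top$ in a direction $Z$. The derivative of $W$ is $(RZ^\top-WZ\Phi^\top)\Gamma$, so that of $R$ is $-RZ^\top\Gamma\Phi-WZ(I-P)$. Therefore
\[
\tfrac12\D b[Z]=\Gamma ZR^\top RK-\Gamma\Phi Z^\top W^\top RK-W^\top RZ^\top\Gamma\Phi K-W^\top WZ(I-P)K .
\]
The map $Z\mapsto XZX'$ has trace $\tr X\tr X'$, and the map $Z\mapsto XZ^\top X'$ has trace $\langle X,X'\rangle$.
\end{proof}

A randomly initialized trajectory can only sustain a limited amount of expansion.

\begin{proposition}\label{prop:volume}
Let $\beta>0$, $t>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
D_t\le\log(1/\delta)+\tfrac12\|K_0^{-1}\|_\op\|\Phi_t\|^2 .
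\]
\end{proposition}
\begin{proof}
Let $p$ be the density of $\Phi_0$. A change of variables gives $\E[e^{D_t}p(\Phi_t)/p(\Phi_0)]=1$. By Markov's inequality, $D_t\le\log(1/\delta)+\log(p(\Phi_0)/p(\Phi_t))$ with probability at least $1-\delta$. The last term is at most $\frac12\tr(\Phi_tK_0^{-1}\Phi_t^\top)$.
\end{proof}

We will deduce from Proposition~\ref{prop:gram} that $\|\Phi_t\|^2=O(\sqrt t)$, and show that the last two terms of \eqref{eq:div} integrate to $O(\sqrt t)$. The first term must then also integrate to $O(\sqrt t)$. This forces the residual to be small unless $\tr\Gamma$ is small, that is, unless the features grow in all $d$ directions. The next result excludes this over a time exponential in $d/(r\log(2\kappa))$.

\begin{proposition}\label{prop:lyap}
Let $J=\lceil\log_4(2\kappa)\rceil$ and let $L\ge1$ be an integer with $d>rJL$. There is a matrix $0\preceq H\preceq I$ such that $\mathcal Q(\Phi)=\tr(\Phi H\Phi^\top)$ satisfies, for every $\Phi$,
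\[
\lambda_{\min}(\Phi\Phi^\top)\le\mathcal Q(\Phi),\qquad \langle\nabla\mathcal Q(\Phi),b(\Phi)\rangle\le4\Lambda\,3^{-L}\|Y\|^2 .
\]
\end{proposition}

The matrix $H$ is constructed in Appendix~\ref{app:lyap}. For $K=I$ one could take the projection onto the orthogonal complement of the rows of $Y$. A general kernel moves features out of the row space of $Y$, and $H$ has to account for this.

\section{Convergence Analyses}

\subsection{Analysis of the Training Time}\label{sec:time}

Fix $\beta>0$ and a failure probability $\delta\in(0,1)$. Let $A\ge2$ be an upper bound on the number of observations and on
\begin{equation}\label{eq:A}
d,\quad \beta,\quad 1/\beta,\quad \|Y\|,\quad 1/s_r,\quad \|K^{\pm1}\|_\op,\quad \|K_0^{\pm1}\|_\op,\quad \log(1/\delta).
\end{equation}

\begin{theorem}\label{thm:time}
There is an absolute constant $c$ with the following property. In the NTK regime with $\beta>0$, suppose that
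\begin{equation}\label{eq:d}
d\ge c\,r\log(2\kappa)\log A .
\end{equation}
Then, with probability at least $1-\delta$,
\[
\loss^\star(\phi_t)-\inf\loss^\star\le\frac{A^c}{\sqrt t}\qquad\text{for all }t>0 .
\]
\end{theorem}

We prove this in Appendix~\ref{app:time}. If $A$ is polynomial in $n$, then $O(r\log^2n)$ features suffice to reach accuracy $\varepsilon$ in time $\operatorname{poly}(n)/\varepsilon^2$. No gaps between the nonzero singular values are needed, and no alignment between $Y$ and $K$. The initial point can be far from optimal. For $K_0=I$ and $d\le n$, the span of the initial features captures on average only a fraction $d/n$ of $\|Y\|^2$.

\begin{remark}\label{rk:switch}
The ridge is needed only to get past the saddles. Let $d<n$, and set $\beta$ to zero once the bound of Theorem~\ref{thm:time} reaches $s_r^2/4$. Then accuracy $\varepsilon\in(0,1)$ is reached in total time $A^{O(1)}\log(2/\varepsilon)$ (Appendix~\ref{app:time}).
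\end{remark}

\subsection{Analysis of Gradient Descent at Finite Width}\label{sec:width}

For inputs in $\R^{d_0}$, consider the backbone
\begin{equation}\label{eq:net}
\phi_\theta(x)=a_0+\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma\Big(\frac{w_j^\top x}{\sqrt{d_0}}+u_j\Big),\qquad a_j\in\R^d,\quad w_j\in\R^{d_0},\quad u_j\in\R,
\end{equation}
with $\sigma\in C^4(\R)$. All parameters start as independent standard Gaussians and are trained by
\begin{equation}\label{eq:gd}
\theta_{k+1}=\theta_k-\alpha\nabla_\theta\loss^\star(\phi_{\theta_k}).
\end{equation}
By \cite[Proposition 3.1]{galashov}, this is the full-batch method that alternates ridge solves with backbone steps. Let $K$ and $K_0$ be the infinite width kernel matrices of \eqref{eq:net}. In addition to \eqref{eq:A}, let $A$ bound $1/\delta$, $d_0$, all $\|x_i\|$, $|\sigma(0)|$ and $\sup|\sigma^{(j)}|$ for $1\le j\le4$. The conditions on $\sigma$ hold for tanh, softplus and GELU.

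\begin{theorem}\label{thm:width}
There is an absolute constant $c$ with the following property. Let $\beta>0$ and $T\ge1$. Suppose that \eqref{eq:d} holds, that $m\ge A^cT^6$ and that $0<\alpha\le A^{-c}T^{-2}$. Then, with probability at least $1-\delta$,
\[
\loss^\star(\phi_{\theta_k})-\inf\loss^\star\le\frac{A^c}{\sqrt{\alpha k}}\qquad\text{for all }1\le k\le T/\alpha .
\]
\end{theorem}

Thus width $A^{O(1)}\varepsilon^{-12}$ and $A^{O(1)}\varepsilon^{-6}$ iterations give accuracy $\varepsilon$. We have not optimized these exponents. Comparing the finite and infinite width trajectories by Gr\"onwall's inequality would require a width exponential in $T$. The proof, in Appendix~\ref{app:width}, instead applies the volume argument to the Gaussian measure on the parameters.

\subsection{Analysis of Arbitrary Ridge and Feature Dimension}\label{sec:all}

Our last theorem has no condition on $\beta$, on $d$ or on the inputs.

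\begin{theorem}\label{thm:all}
In the NTK regime with positive definite NGPK, let $\beta\ge0$ and $d\ge1$. Almost surely, $\loss^\star(\phi_t)\to\inf\loss^\star$ and the following hold.
\begin{enumerate}
\item[(i)] If $\beta=0$, then $\phi_t$ converges pointwise and exponentially fast to a global minimizer.
\item[(ii)] If $\beta>0$, then there is a best Frobenius approximation $Y_\star$ of $Y$ of rank at most $d$ such that
\[
\loss^\star(\phi_t)-\inf\loss^\star=(1+o(1))\sqrt{\frac{\beta}{8t}}\ \big\|Y_\star K^{-1/2}\big\|_* .
\]
If the best approximation is unique, then $W_t\phi_t(x)\to Y_\star K^{-1}k_x$ for every $x$.
\end{enumerate}
\end{theorem}

Part (i) with $d\ge r$ and distinct inputs contains \cite[Theorem 5.2]{galashov}. Our proof, in Appendix~\ref{app:all}, is independent of theirs, and in particular does not need $\hat Y$ to keep its initial rank during training. When $d\ge r$ we have $Y_\star=Y$. Part (ii) then shows that the exponent $1/2$ in Theorem~\ref{thm:time} cannot be improved, and that the predictor converges to the NTK interpolant with no dependence on the initialization.

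\section{Conclusion}

With a ridge-optimal last layer, wide networks reach a near-optimal loss in polynomial time, using logarithmically more features than the rank of the targets. Almost sure convergence holds with no restriction on the ridge or on the number of features.

Several questions remain open. Our polynomial bounds do not cover $\beta=0$, or feature dimensions below \eqref{eq:d}. The finite width theorem is limited to one hidden layer in the backbone. We have also not analyzed the minibatch proximal algorithm of \cite{galashov}.

\appendix

\section{Construction of the Lyapunov Function}\label{app:lyap}

We prove Proposition~\ref{prop:lyap}. On symmetric $n\times n$ matrices, define
\[
\mathcal T(X)=2\int_0^\infty K^{1/2}e^{-sK}Xe^{-sK}K^{1/2}\,\dv s .
\]
This map is self-adjoint, preserves positive semi-definiteness and fixes $I$. Hence it also preserves the trace. Differentiating the integrand in $s$ gives
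\begin{equation}\label{eq:lyapeq}
K\mathcal T(X)+\mathcal T(X)K=2K^{1/2}XK^{1/2}.
\end{equation}

We first approximate $N=\mathcal T(Y^\top Y)$ by a matrix of low rank, following \cite{penzl,beckermann}. For $\mu>0$ let $B_\mu=(K-\mu I)(K+\mu I)^{-1}$, so that $\|B_\mu\|_\op\le1$. The matrix
\[
N-B_\mu NB_\mu=2\mu(K+\mu I)^{-1}(KN+NK)(K+\mu I)^{-1}
\]
has rank at most $r$ by \eqref{eq:lyapeq}. Put $\mu_j=2\cdot4^j\lambda$ and $B=\prod_{j=0}^{J-1}B_{\mu_j}^L$. Telescoping over the $JL$ commuting factors shows that $N-BNB$ has rank at most $rJL$. Each eigenvalue $x$ of $K$ lies in $[\mu_j/2,2\mu_j]$ for some $j<J$, and then $|x-\mu_j|/(x+\mu_j)\le1/3$. So $\|B\|_\op\le3^{-L}$.

Let $E$ be the orthogonal projection onto the kernel of $N-BNB$, and let $H=\mathcal T(E)$. Then $0\preceq H\preceq I$ and $\tr(I-H)=\tr(I-E)\le rJL\le d-1$. Also $KH+HK\succeq0$ by \eqref{eq:lyapeq}, and
\[
\|YH\|^2\le\tr(YHY^\top)=\tr(NE)=\tr(BNBE)\le9^{-L}\tr N=9^{-L}\|Y\|^2 .
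\]
Using $W\Phi=Y-R$ and $\|R\|\le\|Y\|$, we get
\[
\langle\nabla\mathcal Q,b\rangle=4\langle\Phi H,W^\top RK\rangle=4\langle YH,RK\rangle-2\tr\big(R(KH+HK)R^\top\big)\le4\Lambda3^{-L}\|Y\|^2 .
\]

For the other inequality we may assume $\nu:=\lambda_{\min}(\Phi\Phi^\top)>0$. The orthogonal projection $\Pi$ onto the row space of $\Phi$ then has rank $d$, and $\Phi^\top\Phi\succeq\nu\Pi$. Hence
\[
\mathcal Q(\Phi)\ge\nu\tr(H\Pi)\ge\nu\big(d-\tr(I-H)\big)\ge\nu .
\]

\section{Detailed Analysis of the Training Time}\label{app:time}

We prove Theorem~\ref{thm:time}. Here and in Appendix~\ref{app:width} we have $\beta>0$. We write $x\lesssim y$ if $x\le A^{c'}y$ for an absolute constant $c'$, and $x=O(y)$ if $\|x\|\lesssim y$. The value of $c'$ may change from line to line.

The derivatives of $F$ are bounded globally. Indeed, $F=\tr(Y(I-P)Y^\top)$, and $I-P=(I+\Phi^\top\Phi/\beta)^{-1}$ is the lower right block of
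\[
\left(I+\beta^{-1/2}\begin{pmatrix}0&\Phi\\-\Phi^\top&0\end{pmatrix}\right)^{-1}.
\]
The second summand is skew-symmetric and linear in $\Phi$, so this inverse has operator norm at most one. Differentiating it gives
\begin{equation}\label{eq:smooth}
\|\nabla^jF(\Phi)\|\lesssim1\qquad\text{for all }\Phi\text{ and }j=1,2,3 .
\end{equation}

To cover finite width later, we allow errors in the differential equation. For $T\ge1$, a \emph{$T$-trajectory} is a continuous, piecewise $C^1$ curve $(\Phi_t)_{0\le t\le T}$ such that
\[
\|\Phi_0\|\le A^4,\qquad \dot\Phi_t=b(\Phi_t)+\xi_t,\qquad\|\xi_t\|\le T^{-2}.
\]
For such a curve, write $F_t=F(\Phi_t)$ and $\mu_t=\sup_{s\le t}\lambda_{\min}(\Phi_s\Phi_s^\top)$, and define $D_t$ by \eqref{eq:D}.

\begin{lemma}\label{lem:traj}
Every $T$-trajectory satisfies the following for $1\le t\le T$.
\begin{enumerate}
\item[(a)] $\int_0^T\|\nabla F\|^2\,\dv s\lesssim1$, and $F_{s'}\le F_s+AT^{-3}$ whenever $s\le s'$.
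\item[(b)] $\sup_{s\le t}\|\Phi_s\|^2+\int_0^t\|W\|^2\,\dv s\lesssim\sqrt t$.
\item[(c)] $tF_t\lesssim(1+\mu_t)\big(\sqrt t+\max(D_t,0)\big)$.
\item[(d)] If $F_s\le s_r^2/8$ for some $s\le t/2$, then $F_t\lesssim t^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both claims follow from $0\le F\le\|Y\|^2$ by integrating
\begin{equation}\label{eq:descent}
\dot F\le-\lambda\|\nabla F\|^2+\|\nabla F\|T^{-2}\le-\frac\lambda2\|\nabla F\|^2+\frac1{2\lambda T^4}.
\end{equation}

(b) By Proposition~\ref{prop:gram},
\begin{equation}\label{eq:Gdot}
\dot G=4\beta W^\top W+\xi K^{-1}\Phi^\top+\Phi K^{-1}\xi^\top .
\end{equation}
We have $\langle G,W^\top W\rangle=\tr(\hat YK^{-1}\hat Y^\top)\le\|Y\|^2/\lambda$ and $\|G\|\lesssim\|\Phi\|^2\lesssim\|G\|$. Therefore $\frac{\dv}{\dv s}\|G\|^2\lesssim1+\|\Phi\|^3T^{-2}$. With $\rho=\sup_{s\le t}\|\Phi_s\|$, integration gives $\rho^4\lesssim t+\rho^3$, so $\rho^2\lesssim\sqrt t$. Integrating the trace of \eqref{eq:Gdot} now bounds $\int_0^t\|W\|^2\,\dv s$.

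(c) On $[0,t]$ we have $\tr\Gamma\ge(\beta+\mu_t)^{-1}$ and $\|\Gamma\Phi\|_\op\le\beta^{-1/2}$. So \eqref{eq:div} gives
\[
\frac{2\lambda\|R\|^2}{\beta+\mu_t}\le\dvg b+O\big(\|\nabla F\|+\|W\|^2\big).
\]
The last term integrates to $O(\sqrt t)$, by (a), Cauchy--Schwarz and (b). Thus $\int_0^t\|R\|^2\,\dv s$ obeys the claimed bound. By \eqref{eq:basic} and (b), so does $\int_0^tF_s\,\dv s$. Finally, $tF_t\le\int_0^tF_s\,\dv s+A$ by (a).

(d) Suppose that $\|R\|\le s_r/2$. Then the $r$th singular value of $\hat Y=YP$ is at least $s_r/2$. So $\hat Y$ has the same column space as $Y$, and this space contains the columns of $R$. Hence
\begin{equation}\label{eq:local}
s_r\|R\|\le2\|\hat Y^\top R\|=\|\Phi^\top\nabla F\|\le\|\Phi\|\,\|\nabla F\| .
\end{equation}
Since $F\le\|Y\|^2$, we may assume that $t$ exceeds any fixed power of $A$. By (a) we then have $F\le s_r^2/4$ on $[t/2,t]$. We may also assume $F\ge t^{-1/2}$ there, since otherwise (a) finishes the proof. On this interval, \eqref{eq:basic}, \eqref{eq:local} and (b) give $F\le\|Y\|\|R\|\lesssim t^{1/4}\|\nabla F\|$. By \eqref{eq:descent},
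\[
\frac{\dv}{\dv s}\frac1{F_s}\ge A^{-c'}t^{-1/2}-At^{-3}\ge\tfrac12A^{-c'}t^{-1/2}.
\]
Integrating over $[t/2,t]$ proves the claim.
\end{proof}

It is now enough to bound $D_t$ at a single time.

\begin{lemma}\label{lem:single}
For every $c_1\ge0$ there are $c_2,c_3>0$, depending only on $c_1$, with the following property. Suppose that $d\ge c_3r\log(2\kappa)\log A$, that $t_0\in[A^{c_2},2A^{c_2}]$ and that $T\ge t_0$. Then every $T$-trajectory with $D_{t_0}\le A^{c_1}\sqrt{t_0}$ satisfies $F_t\le A^{c_3}/\sqrt t$ for $0<t\le T$.
\end{lemma}

\begin{proof}
Put $L=\lceil\log_3t_0\rceil$. For any choice of $c_2$, a large enough $c_3$ ensures $d>rJL$. By Proposition~\ref{prop:lyap} and Lemma~\ref{lem:traj}(b),
\[
\mu_{t_0}\le\sup_{s\le t_0}\mathcal Q(\Phi_s)\le\|\Phi_0\|^2+4\Lambda3^{-L}\|Y\|^2t_0+2t_0T^{-2}\sup_{s\le t_0}\|\Phi_s\|\lesssim1 .
\]
Lemma~\ref{lem:traj}(c) then gives $F_{t_0}\lesssim A^{c_1}/\sqrt{t_0}$. The implicit exponent does not depend on $c_2$, so we can choose $c_2$ such that $F_{t_0}\le s_r^2/8$. For $t\ge2t_0$, apply Lemma~\ref{lem:traj}(d). For $t<2t_0$, use $F_t\le\|Y\|^2\sqrt{2t_0/t}$.
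\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By Gaussian concentration, with probability at least $1-\delta/2$,
\[
\|\Phi_0\|\le\|K_0\|_\op^{1/2}\big(\sqrt{nd}+\sqrt{2\log(2/\delta)}\big)\le A^4 .
\]
The flow \eqref{eq:flow} is then a $T$-trajectory for every $T$. For any fixed $t_0\ge1$, Proposition~\ref{prop:volume} and Lemma~\ref{lem:traj}(b) give $D_{t_0}\le A^{c_1}\sqrt{t_0}$ outside a further event of probability $\delta/2$, with $c_1$ absolute. Apply Lemma~\ref{lem:single} with $t_0=A^{c_2}$.
\end{proof}

To verify Remark~\ref{rk:switch}, note that setting $\beta=0$ does not increase the loss. It also freezes $G$ at a value with $G\succeq G_0\succ0$ and $\|G\|\lesssim1$. From then on $F=\|R\|^2\le s_r^2/4$ and $\|\Phi\|\lesssim1$. Inequality \eqref{eq:local} also holds for $\beta=0$, and gives $\dot F\le-\lambda s_r^2F/\|\Phi\|^2$.

\section{Detailed Analysis at Finite Width}\label{app:width}

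We prove Theorem~\ref{thm:width}. Put $\zeta=\alpha+T/\sqrt m$, so that $\zeta\le2A^{-c/2}T^{-2}$. Once $c$ is large enough, the implicit exponents below do not depend on it.

\paragraph{Notation.} Write $a_0=m^{-1/2}\sum_ja_j'$, where the $a_j'$ are trained parameters with standard Gaussian initialization. This changes neither the initial law of $a_0$ nor its updates. Now $\theta=(z_1,\dots,z_m)$ with $z_j=(a_j,a_j',w_j,u_j)$, and
\[
\Phi(\theta)=m^{-1/2}\sum_j\varphi(z_j)
\]
for a function $\varphi$ with values in $\R^{d\times n}$. Let $\mathsf N=\Delta-\theta\cdot\nabla$ denote the Ornstein--Uhlenbeck operator in any dimension. Put $\psi=\mathsf N\varphi$ and $\Psi=\mathsf N\Phi=m^{-1/2}\sum_j\psi(z_j)$. With $[z]=1+\|z\|$, the assumptions on $\sigma$ give
\begin{equation}\label{eq:neuron}
\|\D^j\varphi(z)\|\lesssim[z]\quad(1\le j\le4),\qquad\|\D^j\psi(z)\|\lesssim[z]^2\quad(0\le j\le2).
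\end{equation}
Define two operators on $\R^{d\times n}$, each an average over the neurons:
\[
\mathcal K(\theta,\theta')=\D\Phi(\theta)\D\Phi(\theta')^\top,\qquad\mathcal M(\theta,\theta')=\D\Psi(\theta)\D\Phi(\theta')^\top .
\]
Let $\bar{\mathcal K}$ and $\bar{\mathcal M}$ be their expectations at $\theta=\theta'=\theta_0$. By the definition of the NTK, $\bar{\mathcal K}Z=ZK$. For entries $i,i'$, Gaussian integration by parts gives $\E\psi_i=0$ and $\E\langle\nabla\psi_i,\nabla\varphi_{i'}\rangle=-\E[\psi_i\psi_{i'}]$. In particular, $\bar{\mathcal M}$ is symmetric.

\paragraph{The iterates form a $T$-trajectory.} This step is a standard lazy training estimate, as in \cite{chizat}. We have $\E\|\Phi(\theta_0)\|^2=d\tr K_0\le A^3$ and $A\ge1/\delta$. By the inequalities of Markov and Chebyshev, there is a Borel set $\mathcal G$ of initializations, of probability at least $1-\delta/2$, on which
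\[
\|\Phi(\theta_0)\|\le A^4,\qquad\|\Psi(\theta_0)\|+\frac1m\sum_j[z_j]^4\lesssim1,\qquad\|\mathcal K(\theta_0,\theta_0)-\bar{\mathcal K}\|+\|\mathcal M(\theta_0,\theta_0)-\bar{\mathcal M}\|\lesssim m^{-1/2}.
\]
Fix $\theta_0\in\mathcal G$. Let $\theta(t)$ interpolate the iterates linearly, with $\theta(k\alpha)=\theta_k$. Write $\Phi_t=\Phi(\theta(t))$ and $\Psi_t=\Psi(\theta(t))$, and let $g_t=\nabla F(\Phi_{k\alpha})$ for $k\alpha\le t<(k+1)\alpha$.

By \eqref{eq:smooth} and \eqref{eq:neuron}, one step moves $z_j$ by $O(\alpha m^{-1/2}[z_j])$. The discrete Gr\"onwall inequality therefore gives, for $t\le T$,
\[
[z_j(t)]\le2[z_j(0)],\qquad\|z_j(t)-z_j(0)\|\lesssim Tm^{-1/2}[z_j(0)].
\]
Combining this with \eqref{eq:neuron} and the fourth moment bound, we get for $t,t'\le T$
\begin{equation}\label{eq:lazy}
\mathcal K(\theta(t),\theta(t'))=\bar{\mathcal K}+O(\zeta),\qquad\mathcal M(\theta(t),\theta(t'))=\bar{\mathcal M}+O(\zeta).
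\end{equation}
On the $k$th step we have $\dot\theta=-\D\Phi(\theta_k)^\top g_t$, so
\begin{equation}\label{eq:PhiPsi}
\dot\Phi_t=-g_tK+O(\zeta),\qquad\dot\Psi_t=-\bar{\mathcal M}g_t+O(\zeta).
\end{equation}
Both derivatives are $O(1)$, and hence $g_t=\nabla F(\Phi_t)+O(\alpha)$. Thus $\dot\Phi_t=b(\Phi_t)+O(\zeta)$, and $(\Phi_t)$ is a $T$-trajectory if $c$ is large.

\paragraph{Change of Gaussian volume.} Let $\ell=F\circ\Phi$, and let $S(\theta)=\theta-\alpha\nabla\ell(\theta)$ be the update \eqref{eq:gd}. For a suitable $c'$, the iterates from $\mathcal G$ stay up to time $T$ in the open convex set $\mathcal O=\{\theta:m^{-1}\sum_j[z_j]^4<A^{c'}\}$. The Hessian of $\ell$ is
\[
\nabla^2\ell=\D\Phi^\top\,\nabla^2F\,\D\Phi+m^{-1/2}\operatorname{blockdiag}_j\Big(\sum_i(\nabla F)_i\nabla^2\varphi_i(z_j)\Big).
\]
On $\mathcal O$ we therefore have $\|\nabla\ell\|+\|\nabla^2\ell\|\lesssim1$, in Frobenius norm. For large $c$ this gives $\alpha\|\nabla^2\ell\|\le1/2$, so $S$ is injective on $\mathcal O$. If $\gamma$ is the standard Gaussian density, then on $\mathcal O$
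\[
\log\det\D S=-\alpha\Delta\ell+O(\alpha^2),\qquad\log\frac{\gamma(S\theta)}{\gamma(\theta)}=\alpha\,\theta\cdot\nabla\ell+O(\alpha^2).
\]
Fix $t_0=k_0\alpha\in[1,T]$ with $k_0$ an integer. Summing over the steps, we find on $\mathcal G$ that
\[
\Xi:=\log\frac{\gamma(\theta_{k_0})\det\D(S^{k_0})(\theta_0)}{\gamma(\theta_0)}=-\alpha\sum_{k<k_0}\mathsf N\ell(\theta_k)+O(\alpha t_0).
\]
Since $S^{k_0}$ is injective on $\mathcal G$, the expectation $\E[e^\Xi\mathbf 1_{\mathcal G}]$ is the Gaussian measure of $S^{k_0}(\mathcal G)$, which is at most one. So with probability at least $1-\delta$ we have $\theta_0\in\mathcal G$ and $\Xi\le\log(2/\delta)$.

\paragraph{Comparison of $\Xi$ with $D_{t_0}$.} The chain rule gives
\[
\mathsf N\ell(\theta)=\tr\big(\nabla^2F\,\mathcal K(\theta,\theta)\big)+\langle\nabla F,\Psi(\theta)\rangle,
\]
and $\tr(\nabla^2F\,\bar{\mathcal K})=-\dvg b$. By \eqref{eq:smooth}, \eqref{eq:lazy} and \eqref{eq:PhiPsi}, we may replace the sum in $\Xi$ by an integral:
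\[
\Xi=D_{t_0}-\int_0^{t_0}\langle g_t,\Psi_t\rangle\,\dv t+O(\zeta t_0).
\]
Put $v_t=-\int_0^tg_s\,\dv s$. By \eqref{eq:PhiPsi},
\[
\Phi_t=\Phi_0+v_tK+O(\zeta t),\qquad\Psi_t=\Psi_0+\bar{\mathcal M}v_t+O(\zeta t).
\]
The first identity and Lemma~\ref{lem:traj}(b) give $\|v_{t_0}\|\lesssim t_0^{1/4}$. The second identity and the symmetry of $\bar{\mathcal M}$ give
\[
-\int_0^{t_0}\langle g_t,\Psi_t\rangle\,\dv t=\langle v_{t_0},\Psi_0\rangle+\tfrac12\langle v_{t_0},\bar{\mathcal M}v_{t_0}\rangle+O(\zeta t_0^2)=O(\sqrt{t_0}).
\]
Hence, with probability at least $1-\delta$, the iterates form a $T$-trajectory with $D_{t_0}\le A^{c_1}\sqrt{t_0}$, where $c_1$ is absolute.

Take $c_2$ from Lemma~\ref{lem:single}. If $T<2A^{c_2}$, the theorem follows from $F\le\|Y\|^2$. Otherwise, apply that lemma with $t_0$ a multiple of $\alpha$ in $[A^{c_2},2A^{c_2}]$. This proves Theorem~\ref{thm:width}.

\section{Detailed Analysis of Arbitrary Ridge and Feature Dimension}\label{app:all}

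We prove Theorem~\ref{thm:all}. Constants may now depend on the problem and, along a given trajectory, on the initialization. If $\beta=0$ and $d\ge n$, then almost surely $\Phi_0$ has rank $n$ and $R=0$, so there is nothing to prove. We exclude this case.

Put $U=\Phi K^{-1/2}$ and $f_\beta(U)=F(UK^{1/2})$. Then \eqref{eq:flow} becomes $\dot U=-\nabla f_\beta(U)$, and $G=UU^\top$. Let $\Omega$ be the set of $d\times n$ matrices of rank $d$. For $j\ge1$ define
\[
\mathcal C_j=\{V\in\Omega:\ \nabla f_0(V)=0,\ f_0(V)>F_\star,\ j^{-1}I\preceq VV^\top\preceq jI\}.
\]

\subsection{Avoidance of Saddle Sets}

The first lemma is a uniform version of the classical description of critical points in \cite{baldi}.

\begin{lemma}\label{lem:landscape}
The set $\mathcal C_j$ is compact. There is $\eta>0$ such that $B(V):=-\nabla^2f_0(V)-\eta I$ is invertible and has a positive eigenvalue at every $V\in\mathcal C_j$.
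\end{lemma}

\begin{proof}
Let $M=Y^\top Y$. We have $f_0=\tr(M(I-P))$, where $P$ is the projection onto the row space of $VK^{1/2}$. The map $V\mapsto P$ is a submersion from $\Omega$ onto the Grassmannian. By \eqref{eq:basic}, $V$ is critical exactly when $PM(I-P)=0$.

At such a point, let $\nu_1,\dots,\nu_d$ and $\nu'_1,\dots,\nu'_{n-d}$ be the eigenvalues of $M$ on the range and on the kernel of $P$. In the corresponding eigenbasis, write nearby subspaces as graphs of matrices $X\in\R^{(n-d)\times d}$. Then
\begin{align*}
f_0&=\tr M-\tr\big((I+X^\top X)^{-1}(\operatorname{diag}\nu+X^\top\operatorname{diag}(\nu')X)\big)\\
&=\sum_l\nu'_l+\sum_{i,l}(\nu_i-\nu'_l)X_{li}^2+O(\|X\|^4).
\end{align*}
There are finitely many critical values, so $\mathcal C_j$ is compact. The number of negative eigenvalues of $\nabla^2f_0$ equals the number of pairs with $\nu_i<\nu'_l$, which is positive when $f_0>F_\star$. This number is locally constant on $\mathcal C_j$, because the ordered $\nu_i$ and $\nu'_l$ are continuous and take finitely many values. The largest negative eigenvalue is therefore continuous on $\mathcal C_j$. By compactness it stays below $-\eta$ for some $\eta>0$.
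\end{proof}

The next lemma combines the cone argument of stable manifold theory \cite{shub} with a counting argument. It does not require the trajectory to converge to a point.

\begin{lemma}\label{lem:avoid}
Let $h(\tau,V)$ be smooth, with $h(\tau,\cdot)\to0$ in $C^1$ on compact subsets of $\Omega$ as $\tau\to\infty$. Consider the equation
\begin{equation}\label{eq:perturbed}
V'=-\nabla f_0(V)+h(\tau,V).
\end{equation}
For each $j$ there are $\epsilon>0$ and $\tau_*$ with the following property. For every $\tau_0\ge\tau_*$, the set $\mathcal Z$ of values $V(\tau_0)$ of solutions with $\operatorname{dist}(V(\tau),\mathcal C_j)\le\epsilon$ for all $\tau\ge\tau_0$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Choose $\rho_0,\chi>0$ such that the closed $2\rho_0$-neighborhood $\mathcal N$ of $\mathcal C_j$ lies in $\Omega$, and such that on $\mathcal N$ the operator $B$ has a positive eigenvalue and satisfies $\|BZ\|\ge\chi\|Z\|$. Let $\epsilon\le\rho_0$, and call the solutions in the statement \emph{trapped}. Let $\iota$ bound both the speed of trapped solutions and $\|h(\tau,\cdot)\|_{C^1(\mathcal N)}$ for $\tau\ge\tau_*$. We can make $\iota$ arbitrarily small by decreasing $\epsilon$ and increasing $\tau_*$.

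Let $V$ and $V+Z$ be trapped, and put $p=\langle Z,B(V)Z\rangle$. As long as $\|Z\|\le\rho\le\rho_0$, Taylor's theorem gives $Z'=(B(V)+\eta I)Z+O((\rho+\iota)\|Z\|)$. Since also $\frac{\dv}{\dv\tau}B(V)=O(\iota)$,
\begin{equation}\label{eq:cone}
p'=2\|B(V)Z\|^2+2\eta p+O\big((\rho+\iota)\|Z\|^2\big)\ge2\eta p ,
\end{equation}
provided $\rho$ and $\iota$ are small. Fix such a $\rho$, and partition $\mathcal N$ into $q$ cells of diameter at most $\rho/2$. Choose $\omega>0$ with $qe^{-\eta\omega}<1$, and then arrange that $\iota\omega\le\rho/4$.

For a trapped solution, record the cells it occupies at the times $\tau_0+i\omega$ for $0\le i<k$. There are at most $q^k$ records. Two solutions with the same record stay within distance $\rho$ on $[\tau_0,\tau_0+k\omega]$. By \eqref{eq:cone} they satisfy $p(\tau_0)\le Ce^{-2\eta k\omega}$.

Each point of $\mathcal Z$ lies in an open ball on which $\langle u,B(\cdot)u\rangle$ is bounded below by a positive constant, for some unit vector $u$. Take a line parallel to $u$. Two points of $\mathcal Z$ on this line and in this ball that share a record are at distance at most $C'e^{-\eta k\omega}$. So the part of $\mathcal Z$ on the line and in the ball has length at most $C'(qe^{-\eta\omega})^k$ for every $k$, and hence has length zero. The set $\mathcal Z$ is closed, by continuous dependence on initial values. Fubini's theorem and a countable cover by such balls finish the proof.
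\end{proof}

\subsection{Convergence of the Loss}

The loss decreases to a limit $F_\infty$. We claim that, almost surely on the event $F_\infty>F_\star$, a rescaling $V$ of $U$ solves \eqref{eq:perturbed}, eventually stays in a compact subset of $\Omega$, and satisfies
\begin{equation}\label{eq:energy}
\int^\infty\|\nabla f_0(V)\|^2\,\dv\tau<\infty .
\end{equation}

For $\beta=0$, take $V=U$, $\tau=t$ and $h=0$. The claim holds because $G_t=G_0\succ0$ almost surely and $\dot F=-\|\nabla f_0(U)\|^2$.

For $\beta>0$, Lemma~\ref{lem:traj} applies to every trajectory once $A$ is large enough that $\|\Phi_0\|\le A^4$. That lemma needs no lower bound on $d$. Apply Proposition~\ref{prop:volume} with $\delta=t^{-2}$ at the integers $t\ge2$. By the Borel--Cantelli lemma and Lemma~\ref{lem:traj}(b), almost surely $D_t\le C\sqrt t$ at all large integers $t$. If $F_\infty>0$, then Lemma~\ref{lem:traj}(c) gives $\mu_t\ge\sqrt t/C'$ at all large integers. Since $G_t$ is nondecreasing, $\mu_t\le\Lambda\lambda_{\min}(G_t)$. Using monotonicity again, together with Lemma~\ref{lem:traj}(b), we find $j$ such that
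\[
j^{-1}\sqrt t\,I\preceq G_t\preceq j\sqrt t\,I\qquad\text{for all large }t .
\]
So $V=t^{-1/4}U$ eventually stays in a compact subset of $\Omega$. Put $\tau=2\sqrt t$. The scaling identity $f_\beta(sV)=f_{\beta/s^2}(V)$ gives
\[
\frac{\dv V}{\dv\tau}=-\nabla f_{2\beta/\tau}(V)-\frac V{2\tau},\qquad\|\nabla f_{2\beta/\tau}(V)\|^2\,\dv\tau=\|\nabla f_\beta(U)\|^2\,\dv t .
\]
On $\Omega$, the function $f_\beta(V)$ is jointly smooth up to and including $\beta=0$. Thus \eqref{eq:perturbed} holds with $h=O(1/\tau)$ in $C^1$ on compact sets. Since $1/\tau$ is square integrable at infinity, \eqref{eq:energy} follows. This proves the claim.

In both cases $V'$ is eventually bounded, so \eqref{eq:energy} implies $\nabla f_0(V)\to0$. Also $f_0(V)\to F_\infty>F_\star$. Hence $\operatorname{dist}(V(\tau),\mathcal C_j)\to0$ for some $j$, and for some integer $\tau_0$ the point $V(\tau_0)$ lies in the null set of Lemma~\ref{lem:avoid}. There are countably many pairs $(j,\tau_0)$. Each $V(\tau_0)$ has a density, being the image of $\Phi_0$ under a diffeomorphism. Therefore $F_\infty=F_\star$ almost surely.

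\subsection{Rates of Convergence}

Put $e=\|R\|^2-F_\star$. Since $\hat Y$ has rank at most $d$, we have $0\le e\le F-F_\star$.

\begin{lemma}\label{lem:pl}
There are $e_0,C>0$, depending only on $Y$ and $d$, such that $e\le e_0$ implies $e\le C\|\hat Y^\top R\|^2$.
\end{lemma}

\begin{proof}
Let $k=\min(d,r)$. The matrix $\hat Y=YP$ has rank at most $k$. Denote its singular values by $\hat s_i$. Mirsky's inequality $\|Y-\hat Y\|^2\ge\sum_i(s_i-\hat s_i)^2$ gives $(s_k-\hat s_k)^2\le e$. So $\hat s_k\ge s_k/2$ if $e_0$ is small. Let $Q$ be the orthogonal projection onto the column space of $\hat Y$. Then
\begin{equation}\label{eq:split}
\|QR\|\le\frac2{s_k}\|\hat Y^\top R\|,\qquad e=\|QR\|^2+\big(\|(I-Q)Y\|^2-F_\star\big),
\end{equation}
and the term in parentheses is nonnegative by the Eckart--Young theorem.

Let $N=YY^\top=RY^\top+\hat YY^\top$. Since $\hat YY^\top=YPY^\top=Y\hat Y^\top$, we have $QN(I-Q)=QRY^\top(I-Q)$. Write $N=\sum_i\nu_iE_i$ with distinct eigenvalues $\nu_i$ and spectral projections $E_i$, and put $Q_{il}=E_iQE_l$. Then
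\[
\sum_{i\ne l}(\nu_i-\nu_l)^2\|Q_{il}\|^2=\|QN-NQ\|^2=2\|QN(I-Q)\|^2\le2s_1^2\|QR\|^2 .
\]
From $Q^2=Q$ we get $\tr(Q_{ii}-Q_{ii}^2)=\sum_{l\ne i}\|Q_{il}\|^2$. Each eigenvalue $x\in[0,1]$ of $Q_{ii}$ on the range of $E_i$ is within $2x(1-x)$ of $\{0,1\}$. Rounding these eigenvalues shows that
\[
\|(I-Q)Y\|^2=\sum_i\nu_i\tr(E_i-Q_{ii})
\]
is within $C'\|QR\|^2$ of a subset sum of $s_1^2,\dots,s_r^2$. This quantity also lies in $[F_\star,F_\star+e_0]$. For small $e_0$ the nearest subset sum is therefore $F_\star$, and \eqref{eq:split} gives the result.
\end{proof}

We have $2\hat Y^\top R=-\Phi^\top\nabla F$ and $-\dot F\ge\lambda\|\nabla F\|^2$. So on the event $F_\infty=F_\star$, Lemma~\ref{lem:pl} gives
\begin{equation}\label{eq:pl}
e\le C\|\Phi_t\|^2(-\dot F)\qquad\text{for all large }t .
\end{equation}

\paragraph{Proof of part (i).} For $\beta=0$ we have $e=F-F_\star$, and $\Phi_t$ is bounded. By \eqref{eq:pl}, $e$ decays exponentially. For $0\le s\le1$, Cauchy--Schwarz gives $\|U_{t+s}-U_t\|^2\le\int_t^{t+1}\|\dot U\|^2\le e(t)$. Hence $U_t$ converges exponentially fast to a point of $\Omega$ with loss $F_\star$. By \eqref{eq:flow}, $\phi_t(x)$ converges at the same rate for every $x$.

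\paragraph{Proof of part (ii).} We use an energy in self-similar variables, in the manner of Giga and Kohn \cite{giga}. Let $V=t^{-1/4}U$ and $\tilde W=t^{1/4}W$, and put
\[
\mathcal E=\sqrt t\,(F-F_\star)+\frac{\|U\|^2}{8\sqrt t}=\sqrt t\,e+\beta\|\tilde W\|^2+\frac18\|V\|^2\ge0 .
\]
By Proposition~\ref{prop:gram}, $\dot UU^\top=2\beta W^\top W$, so $F-F_\star=e+\frac12\langle U,\dot U\rangle$. Together with $\dot F=-\|\dot U\|^2$, this gives
\[
\dot{\mathcal E}=\frac e{2\sqrt t}-\sqrt t\,\Big\|\dot U-\frac U{4t}\Big\|^2 .
\]
By \eqref{eq:pl} and Lemma~\ref{lem:traj}(b), $\int_1^\infty t^{-1/2}e\,\dv t<\infty$. Therefore $\mathcal E$ has a finite limit $\mathcal E_\infty$, the matrices $V$ and $\tilde W$ are bounded for $t\ge1$, and
\[
\int_1^\infty\Big(\sqrt t\,e+\big\|t^{3/4}\dot U-V/4\big\|^2\Big)\frac{\dv t}t<\infty .
\]
Choose times tending to infinity along which the expression in parentheses tends to zero and $(V,\tilde W)$ converges to some $(V_\infty,\tilde W_\infty)$. Multiplying $t^{3/4}\dot U-V/4$ by $V^\top$ and passing to the limit gives
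\[
V_\infty V_\infty^\top=8\beta\,\tilde W_\infty^\top\tilde W_\infty .
\]
Along these times $\hat Y$ converges to $Y_\star:=\tilde W_\infty V_\infty K^{1/2}$. This is a best approximation of rank at most $d$, since $e\to0$. Moreover $Y_\star K^{-1}Y_\star^\top=8\beta(\tilde W_\infty\tilde W_\infty^\top)^2$. Taking the trace of the square root, we find
\[
\beta\|\tilde W_\infty\|^2=\frac18\|V_\infty\|^2=\sqrt{\beta/8}\,\big\|Y_\star K^{-1/2}\big\|_*=:c_\star,\qquad\text{so}\qquad\mathcal E_\infty=2c_\star .
\]

It remains to pass from this sequence to all times. We have
\[
\frac{\dv}{\dv t}\big(t\|V\|^2\big)=\tfrac12\|V\|^2+4\beta\|\tilde W\|^2=4\mathcal E-4\sqrt t\,e .
\]
By dominated convergence, $t^{-1}\int_1^t\sqrt s\,e(s)\,\dv s\to0$. Integrating and dividing by $t$ thus gives $\|V\|^2\to8c_\star$. Hence $\sqrt t\,(F-F_\star)=\mathcal E-\|V\|^2/8\to c_\star$, which is the stated rate.

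Finally, $W_t\to0$ because $\tilde W$ is bounded. If the best approximation is unique, then $e\to0$ forces $\hat Y_t\to Y_\star$. By \eqref{eq:flow},
\[
W_t\phi_t(x)=\hat Y_tK^{-1}k_x+W_t\big(\phi_0(x)-\Phi_0K^{-1}k_x\big)\to Y_\star K^{-1}k_x .
\]
This completes the proof of Theorem~\ref{thm:all}.

\end{document}
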